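\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\mainmatter

\title{An Elementary Proof of the Wasserstein Bound for Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Domain adaptation (DA) asks how well a hypothesis learned on a source distribution performs on a different target distribution. The main theorem of Redko, Habrard and Sebban bounds the target error by the source error, the Wasserstein distance between two samples, the ideal joint error and a sampling term. Existing arguments for it invoke a concentration theorem for empirical measures in the Wasserstein metric. In this paper, we prove it in a few lines from Hoeffding's inequality for a single sum of bounded variables. The proof works for all sample sizes and in any dimension, gives the optimal constant, and avoids a step of the original argument that is invalid. We cover three settings: (i) unsupervised DA, (ii) DA with some labeled target data, (iii) DA with several sources. The last two need one more lemma, and their constants are no larger than the original ones.
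\end{abstract}

\section{Introduction}
A generalization bound usually compares the errors of a hypothesis on training and test data that have the same law. In domain adaptation (DA) the two laws differ, and the bound has to pay for the difference. Since the work of Ben-David et al.\ \cite{bd07,bd10} and Mansour et al.\ \cite{mmr}, the price has been written as a divergence between the domains plus a term $\lambda$ that measures how well one hypothesis can fit both of them.

Courty et al.\ \cite{courty} proposed to align the two domains by optimal transport. To justify this method, Redko, Habrard and Sebban \cite[Theorem 2]{rhs} stated a bound in which the divergence is the Wasserstein distance $W_1$ between the source and target \emph{samples}. They first bound the target error by the distance between the true distributions, using kernel mean embeddings. They then replace each distribution by its empirical measure, using the concentration theorem of Bolley, Guillin and Villani \cite{bgv}. Shen et al.\ \cite{shen} shortened the first step by working with Lipschitz losses, and theirs is the simplest published argument that we know. It keeps the second step, which contains nearly all the difficulty.

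We show that the second step is unnecessary. For a fixed hypothesis, the empirical distance is at least a difference of two sample means. Up to $\lambda$, the expectation of this difference is the gap between the target and source errors, so Hoeffding's inequality gives the bound for that hypothesis. Which hypotheses have the largest gap does not depend on the samples, and therefore the bound holds for all hypotheses at no extra cost. We use neither duality, nor a transport-entropy inequality, nor any rate of convergence of empirical measures.

The ingredients have precedents. The comparison with an ideal joint hypothesis is due to \cite{bd07,bd10}, and the Lipschitz formulation follows \cite{shen}. Bounding an empirical optimum from one side by evaluating it at a population optimizer is a standard device in stochastic programming; see \cite{mmw} and \cite[Proposition 1]{gjn}. Our contribution is to observe that this device is enough for the theorem of \cite{rhs}.

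Section 2 fixes the setting. Section 3.1 contains the whole proof of the main theorem. Sections 3.2 and 4 treat the two other settings of \cite{rhs}. Section 5 compares the proof with earlier ones and shows that the constant is optimal, and Section 6 concludes.

\section{Definitions and notations}
We recall the discrete transport problem, and then the assumptions and the statement of \cite{rhs}. All functions are taken to be measurable, and $\mu(g)$ stands for $\int g\,d\mu$.

\subsection{Optimal transport}
Let $\mu_S,\mu_T$ be probability measures on a measurable space $\Omega$. Let $(x_S^i)_{i\le N_S}$ and $(x_T^j)_{j\le N_T}$ be independent i.i.d.\ samples from them, with empirical measures $\hat\mu_S$ and $\hat\mu_T$. For a cost $c:\Omega\times\Omega\to\mathbb{R}_+$,
\[
W_1(\hat\mu_S,\hat\mu_T)=\min_\gamma\sum_{i,j}\gamma_{ij}\,c(x_S^i,x_T^j).
\]
The minimum is over couplings, that is, nonnegative matrices $\gamma$ with row sums $1/N_S$ and column sums $1/N_T$.

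\subsection{Domain adaptation and optimal transport}
A domain $D$ consists of a distribution $\mu_D$ and a labeling function $f_D$. Let $H$ be a class of hypotheses and $l$ a loss. For $h\in H$, and $f$ either a hypothesis or a labeling function, put $l_{h,f}(x)=l(h(x),f(x))$. The error of $h$ on $D$ is $\epsilon_D(h)=\mu_D(l_{h,f_D})$. As in \cite{rhs}, $h^*$ denotes a minimizer of $\epsilon_S+\epsilon_T$ over $H$, and $\lambda=\epsilon_S(h^*)+\epsilon_T(h^*)$. Our main theorem uses two assumptions.
\begin{description}
\item[(A1)] The loss is symmetric and satisfies the triangle inequality, and every $l_{h,f}$ takes values in $[0,B]$.
\item[(A2)] $|l_{h,h'}(x)-l_{h,h'}(y)|\le c(x,y)$ for all $h,h'\in H$ and $x,y\in\Omega$.
\end{description}

Both hold in the setting of \cite{rhs}. There $\Omega\subseteq\mathbb{R}^d$, hypotheses and labeling functions take values in $[0,1]$, and the loss $l(u,v)=|u-v|^q$ is assumed to satisfy the triangle inequality. This is (A1) with $B=1$. The cost comes from a kernel:
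\begin{description}
\item[(A3)] $c(x,y)=\|\phi(x)-\phi(y)\|_{\mathcal H}$, where $\phi$ is the feature map of a reproducing kernel Hilbert space $\mathcal H$ whose kernel is bounded by $K$, and every $l_{h,f}$ lies in the unit ball of $\mathcal H$.
\end{description}
The normalization $\|l_{h,f}\|_{\mathcal H}\le1$ is imposed in the proof of \cite[Lemma 1]{rhs} rather than in its statement; Section 5 shows that it cannot be dropped. Since $l_{h,f}(x)=\langle l_{h,f},\phi(x)\rangle_{\mathcal H}$, the Cauchy--Schwarz inequality shows that (A3) implies (A2), and also that we may take $B\le\sqrt K$.

The main theorem of \cite{rhs} reads as follows. In this setting, for any $d'>d$ and $0<\varsigma'<\sqrt2$ there is an $N_0$ such that, whenever $\min(N_S,N_T)\ge N_0\max(\delta^{-(d'+2)},1)$, with probability at least $1-\delta$ every $h\in H$ satisfies
\begin{equation}\label{eq:orig}
\epsilon_T(h)\le\epsilon_S(h)+W_1(\hat\mu_S,\hat\mu_T)+\lambda+c_2,
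\end{equation}
where
\begin{equation}\label{eq:c2}
c_2=\sqrt{\frac{2\log(1/\delta)}{\varsigma'}}\left(\frac1{\sqrt{N_S}}+\frac1{\sqrt{N_T}}\right).
\end{equation}
The statement is empty for $\delta\ge1$, so $\delta\in(0,1)$ from now on.

\section{Generalization bounds with the Wasserstein distance}
In this section there is one source domain. We first prove \eqref{eq:orig}, and then allow labeled target data.

\subsection{A bound on the target error}
To each $h\in H$ we attach the difference of sample means
\[
Z_h=\hat\mu_T(l_{h,h^*})-\hat\mu_S(l_{h,h^*}).
\]
The following lemma relates its value to the transport cost and its expectation to the two errors.

\begin{lemma}\label{lem:main}
Under (A1) and (A2), every $h\in H$ satisfies
\[
|Z_h|\le W_1(\hat\mu_S,\hat\mu_T)
\qquad\text{and}\qquad
|\epsilon_T(h)-\epsilon_S(h)-\E Z_h|\le\lambda .
\]
\end{lemma}
\begin{proof}
Put $g=l_{h,h^*}$. For any coupling $\gamma$ we have $Z_h=\sum_{i,j}\gamma_{ij}\bigl(g(x_T^j)-g(x_S^i)\bigr)$, so (A2) gives the first inequality. For $D\in\{S,T\}$, (A1) gives $|l_{h,f_D}-g|\le l_{h^*,f_D}$ pointwise, and hence $|\epsilon_D(h)-\mu_D(g)|\le\epsilon_D(h^*)$. The second inequality follows because $\E Z_h=\mu_T(g)-\mu_S(g)$. \qed
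\end{proof}

The only outside result that we need for the main theorem is Hoeffding's inequality.

\begin{theorem}[\cite{hoeffding}, Theorem 2]\label{thm:hoeffding}
Let $Z$ be a finite sum of independent random variables, the $i$-th of which takes values in an interval of length $b_i$. Then
\[
\PP\left[Z<\E Z-\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_i b_i^2}\,\right]\le\delta .
\]
\end{theorem}

Applying it to $Z_h$ gives the bound.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). For all $N_S,N_T\ge1$, with probability at least $1-\delta$ every $h\in H$ satisfies
\[
\epsilon_T(h)\le\epsilon_S(h)+W_1(\hat\mu_S,\hat\mu_T)+\lambda+t,
\qquad
t=B\sqrt{\frac{\log(1/\delta)}2\left(\frac1{N_S}+\frac1{N_T}\right)} .
\]
\end{theorem}
\begin{proof}
Write $W=W_1(\hat\mu_S,\hat\mu_T)$ and fix $h$. The variable $Z_h$ is a sum of independent terms, $N_S$ of them in $[-B/N_S,0]$ and $N_T$ of them in $[0,B/N_T]$. Since $Z_h\le W$, Theorem~\ref{thm:hoeffding} gives
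\[
\PP[\,W+t<\E Z_h\,]\le\PP[\,Z_h+t<\E Z_h\,]\le\delta .
\]
The number $\Delta=\sup_h\E Z_h$ is not random. Choose $h_1,h_2,\dots$ such that $\E Z_{h_m}$ is nondecreasing and tends to $\Delta$. The events $\{W+t<\E Z_{h_m}\}$ increase to $\{W+t<\Delta\}$, so this event has probability at most $\delta$. Outside it, Lemma~\ref{lem:main} gives, for all $h$,
\[
\epsilon_T(h)-\epsilon_S(h)-\lambda\le\E Z_h\le\Delta\le W+t ,
\]
as required. \qed
\end{proof}

We have $t\le c_2$ whenever $0<\varsigma'\le4/B^2$. As $B=1$ in \cite{rhs}, this proves \eqref{eq:orig} for every $\varsigma'\le4$, and in particular for every $\varsigma'<\sqrt2$, with no condition on the sample sizes. The main theorem of \cite{rhs} is thus proved in full.

\begin{remark}
The bound \eqref{eq:orig} also holds if the two samples depend on each other. Split $\E Z_h-Z_h$ into its centered source and target parts $U$ and $U'$, and put $a=B/\sqrt{N_S}$ and $b=B/\sqrt{N_T}$. Hoeffding's lemma \cite{hoeffding} gives $\E e^{sU}\le e^{s^2a^2/8}$ and $\E e^{sU'}\le e^{s^2b^2/8}$ for all $s$. H\"older's inequality with exponents $(a+b)/a$ and $(a+b)/b$ then gives $\E e^{s(U+U')}\le e^{s^2(a+b)^2/8}$. By Markov's inequality, the proof above goes through with $t=(a+b)\sqrt{\log(1/\delta)/2}$, which is still at most $c_2$.
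\end{remark}

\subsection{A bound for the combined error}
When labeled data come from more than one domain, the learner can minimize a weighted empirical error \cite{bd10}. We describe this for $N$ domains, so that one lemma serves both here and in Section 4.

For $j=1,\dots,N$, let $S_j$ be a sample of $n_j=\beta_jn\ge1$ points drawn from $\mu_j$ and labeled by $f_j$, where $\sum_j\beta_j=1$. Let $\epsilon_j$ and $\hat\epsilon_j$ be the true and empirical errors on domain $j$. Fix weights $\alpha_j\ge0$ with sum $1$, and set
\[
\hat\epsilon_{\bm\alpha}=\sum_j\alpha_j\hat\epsilon_j,\qquad
V=\sum_j\frac{\alpha_j^2}{n_j},\qquad
\lambda_j=\min_{h\in H}\bigl(\epsilon_j(h)+\epsilon_T(h)\bigr).
\]
Let $\hat h$ minimize $\hat\epsilon_{\bm\alpha}$ and let $h_T^*$ minimize $\epsilon_T$ over $H$.

The distance $W_1(\hat\mu_j,\hat\mu_T)$ is computed from $N_{S_j}$ points drawn from $\mu_j$ and $N_T$ points drawn from $\mu_T$. These points may include the labeled ones: we only require that all samples are fixed subfamilies of one family of independent points, and that the $S_j$ are disjoint. We fix $0<\varsigma'\le4/B^2$ and write $c_{2,j}$ for \eqref{eq:c2} with $N_{S_j}$ in place of $N_S$.

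\begin{lemma}\label{lem:weighted}
Assume (A1) and (A3), and let $J\subseteq\{1,\dots,N\}$ contain the index of every domain that differs from the target. With probability at least $1-\delta$,
\begin{align*}
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)&+\sum_{j=1}^N\alpha_j\sqrt{K/n_j}+\sqrt{2KV\log(1/\delta)}\\
&+2\sum_{j\in J}\alpha_j\bigl(W_1(\hat\mu_j,\hat\mu_T)+\lambda_j+c_{2,j}\bigr).
\end{align*}
\end{lemma}

Because $\hat h$ depends on the data, the proof uses McDiarmid's inequality instead of Hoeffding's. It is given in the Supplementary material. For two domains we obtain the following.

\begin{theorem}\label{thm:combined}
Assume (A1) and (A3). Given $\beta n$ labeled target points and $(1-\beta)n$ labeled source points with $\beta\in(0,1)$, let $\hat h$ minimize $\alpha\hat\epsilon_T+(1-\alpha)\hat\epsilon_S$, where $\alpha\in[0,1]$. With probability at least $1-\delta$,
\[
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+c_1+2(1-\alpha)\bigl(W_1(\hat\mu_S,\hat\mu_T)+\lambda+c_2\bigr),
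\]
where
\[
c_1=2\sqrt{\frac{2K}{n}\left(\frac{\alpha^2}{\beta}+\frac{(1-\alpha)^2}{1-\beta}\right)\log\frac2\delta}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:weighted} to the target and the source, with only the source in $J$, and put $L=\log(1/\delta)$. As $N=2$, Cauchy--Schwarz gives $\sum_j\alpha_j\sqrt{K/n_j}\le\sqrt{2KV}$. The two terms containing $K$ therefore add up to at most $\sqrt{2KV}\,(1+\sqrt L)$. This is at most $c_1$, because $(1+\sqrt L)^2\le2+2L\le4\log(2/\delta)$. \qed
\end{proof}

This implies \cite[Theorem 3]{rhs}, where $c_1$ has an additional positive term.

\section{Multi-source domain adaptation}
We now let all $N$ domains be sources, keeping the notation of Section 3.2.

\begin{theorem}\label{thm:multi}
Assume (A1) and (A3). For any fixed weights, with probability at least $1-\delta$,
\[
\epsilon_T(\hat h)\le\epsilon_T(h_T^*)+c_1+2\sum_{j=1}^N\alpha_j\bigl(W_1(\hat\mu_j,\hat\mu_T)+\lambda_j+c_{2,j}\bigr),
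\]
where
\[
c_1=\sqrt{\frac{2K\log(1/\delta)}{n}\sum_{j=1}^N\frac{\alpha_j^2}{\beta_j}}+\sqrt{\sum_{j=1}^N\frac{K\alpha_j}{\beta_jn}} .
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:weighted} with $J=\{1,\dots,N\}$. By concavity of the square root, $\sum_j\alpha_j\sqrt{K/n_j}\le(\sum_jK\alpha_j/n_j)^{1/2}$. \qed
\end{proof}

This implies \cite[Theorem 4]{rhs}, where $c_1$ is at least twice as large. No factor $\log N$ appears, because Lemma~\ref{lem:weighted} does not take a union bound over the sources.

\section{Comparison to existing proofs}
The proofs in \cite{rhs,shen} pass from distributions to samples through
\[
W_1(\mu_S,\mu_T)\le W_1(\mu_S,\hat\mu_S)+W_1(\hat\mu_S,\hat\mu_T)+W_1(\hat\mu_T,\mu_T).
\]
They bound the outer terms by the theorem of \cite{bgv}. For a sample of size $m$, it is quoted in the form $\PP[W_1(\mu,\hat\mu)>\varepsilon]\le e^{-\varsigma'm\varepsilon^2/2}$, valid for $m\ge N_0\max(\varepsilon^{-(d'+2)},1)$. That theorem rests on a transport-entropy inequality and on covering estimates for sets of measures, so it is much harder than Theorem~\ref{thm:hoeffding}.

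Moreover, it does not yield \eqref{eq:orig}. One has to take $\varepsilon=\sqrt{2\log(1/\delta)/(\varsigma'm)}$. For fixed $\delta$ the size condition then requires $m\ge Cm^{1+d'/2}$ with $C>0$, which fails for large $m$. The intermediate estimate is in fact false in general, by a classical volume argument \cite{dudley}. Take $\mu$ uniform on $[0,1]^d$ and $\phi(x)=x$. The cubes of side $r=(2m)^{-1/d}$ centered at the sample points cover at most half of the mass, and the rest must travel at least $r/2$. Thus $W_1(\mu,\hat\mu)\ge r/4$ for every sample, which exceeds $\varepsilon$ when $d\ge3$ and $m$ is large. Our proof never estimates $W_1(\mu,\hat\mu)$.

Two other routes can be assembled from known results. The first estimates the maximum mean discrepancy from the samples \cite{gretton} and bounds the estimate by the empirical Wasserstein distance \cite{sri}. The second combines the upward bias of empirical transport costs (see \cite{papp}) with their concentration around the mean, as in \cite{weed}. Both need a concentration inequality for a nonlinear function of the samples. Used as they stand, both also give a remainder that scales with $\sqrt K$ or with the diameter of the cost, whereas \eqref{eq:c2} contains neither. Theorem~\ref{thm:main} needs only a linear statistic, and its remainder depends on the loss only through $B$.

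Finally, one example shows that our reading of the assumptions is forced and that our constant is optimal. Let $\Omega=\{0,1\}$, let $\mu_S$ be the point mass at $0$, and let $\mu_T$ be uniform. Take $l(u,v)=|u-v|$, $f_S=f_T=0$, $H=\{0,h\}$ with $h(x)=Bx$, and $\phi(x)=\kappa x$ with $\kappa>0$. Then $\lambda=0$ and $\|l_{h,0}\|_{\mathcal H}=B/\kappa$. If $\hat p$ is the proportion of ones in the target sample, then $W_1(\hat\mu_S,\hat\mu_T)=\kappa\hat p$, and \eqref{eq:orig} fails exactly when
\[
\kappa\hat p+c_2<B/2 .
\]
Let $N_S=N_T^2$ and $N_T\to\infty$.
\begin{itemize}
\item If $B=1$ and $\kappa=1/2$, the failure probability tends to $1$. So \eqref{eq:orig} is false without the normalization in (A3).
\item If $\kappa=B$, then (A1) and (A3) hold. By the central limit theorem, the failure probability tends to the probability that a standard normal variable exceeds $(2/B)\sqrt{2\log(1/\delta)/\varsigma'}$. As $\delta\to0$ this is $\delta^{4/(\varsigma'B^2)+o(1)}$, which is eventually larger than $\delta$ if $\varsigma'>4/B^2$.
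\end{itemize}
Hence the range $\varsigma'\le4/B^2$ cannot be enlarged. In particular, $\varsigma'=4$ is the best constant in the setting of \cite{rhs}, and if hypotheses may leave $[0,1]$ then the remainder has to grow with $B$.

\section{Conclusion}
The Wasserstein bound for DA follows from two observations: the empirical transport cost dominates a difference of sample means, and the worst hypothesis does not depend on the samples. Hoeffding's inequality then gives the main theorem of \cite{rhs} for all sample sizes, with the optimal constant. The bounds for the combined and multi-source errors follow from the same lemma and one application of McDiarmid's inequality.

The dimension still matters for the size of the bound, since $W_1(\hat\mu_S,\hat\mu_T)$ can be large even when $\mu_S=\mu_T$. The proof of Theorem~\ref{thm:main} uses this distance only through $Z_h\le W_1(\hat\mu_S,\hat\mu_T)$, so it applies unchanged to any smaller statistic that dominates all the $Z_h$. Finding such statistics that still come with a transport plan is a natural direction for further work.

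\appendix
\section{Supplementary material: proof of Lemma 2}
We use McDiarmid's inequality \cite{mcd} in the following form. Let $F$ be a function of finitely many independent variables, and suppose that changing the $i$-th variable changes $F$ by at most $b_i$. Then, with probability at least $1-\delta$,
\[
F\ge\E F-\|b\|_2\sqrt{L/2},\qquad L=\log(1/\delta).
\]
As is customary with mean embeddings, $\mathcal H$ is taken to be separable here. The suprema below then reduce to countable ones and are measurable. This convention is not needed for Theorem~\ref{thm:main}.

\begin{proof}
Replacing $B$ by $\min(B,\sqrt K)$, we may assume that $B\le\sqrt K$. Let $Z_{j,h}$ be the variable $Z_h$ for the pair formed by domain $j$ and the target. Put $\epsilon_{\bm\alpha}=\sum_j\alpha_j\epsilon_j$, $G=\epsilon_{\bm\alpha}-\hat\epsilon_{\bm\alpha}$, and
\[
Y_j=\sup_{h\in H}|Z_{j,h}|,\qquad \Phi=\sup_{h\in H}G(h)-G(h_T^*).
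\]
Lemma~\ref{lem:main} gives $Y_j\le W_1(\hat\mu_j,\hat\mu_T)$ and $|\epsilon_T(h)-\epsilon_j(h)|\le\lambda_j+\E Y_j$ for all $h$. For $j\notin J$ we have $\epsilon_j=\epsilon_T$. Since $\hat h$ minimizes $\hat\epsilon_{\bm\alpha}$, we also have $\epsilon_{\bm\alpha}(\hat h)-\epsilon_{\bm\alpha}(h_T^*)\le\Phi$. Therefore
\begin{equation}\label{eq:det}
\epsilon_T(\hat h)-\epsilon_T(h_T^*)\le\Phi+2\sum_{j\in J}\alpha_j(\lambda_j+\E Y_j).
\end{equation}

We apply McDiarmid's inequality to $F=2\sum_{j\in J}\alpha_jY_j-\Phi$. Changing a point of $S_j$ changes $\Phi$ by at most $2B\alpha_j/n_j$, and the vector of these bounds has Euclidean norm $2B\sqrt V$. The corresponding vector for $Y_j$ is a sum of two vectors, one with $N_{S_j}$ entries equal to $B/N_{S_j}$ and one with $N_T$ entries equal to $B/N_T$, all other entries being zero. By the triangle inequality for the Euclidean norm, the vector $b$ for $F$ satisfies
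\[
\|b\|_2\le2B\sqrt V+2B\sum_{j\in J}\alpha_j\bigl(N_{S_j}^{-1/2}+N_T^{-1/2}\bigr).
\]
Using $B\le\sqrt K$ and $\varsigma'\le4/B^2$, we obtain, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
\Phi+2\sum_{j\in J}\alpha_j\E Y_j\le\E\Phi+\sqrt{2KVL}+2\sum_{j\in J}\alpha_j(Y_j+c_{2,j}).
\end{equation}

It remains to bound $\E\Phi$, which is a standard computation for kernel classes. Let $\xi_j=\mu_j(\phi)-n_j^{-1}\sum_{x\in S_j}\phi(x)$. This is an average of $n_j$ independent centered vectors, each with second moment at most $K$, so $\E\|\xi_j\|_{\mathcal H}^2\le K/n_j$. By (A3),
\[
G(h)=\sum_j\alpha_j\langle l_{h,f_j},\xi_j\rangle_{\mathcal H}\le\sum_j\alpha_j\|\xi_j\|_{\mathcal H}\qquad\text{for all }h\in H.
\]
Since $\E G(h_T^*)=0$, it follows that $\E\Phi\le\sum_j\alpha_j\sqrt{K/n_j}$. Inserting this and $Y_j\le W_1(\hat\mu_j,\hat\mu_T)$ into \eqref{eq:conc}, and the result into \eqref{eq:det}, proves the lemma. \qed
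\end{proof}

\end{document}
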